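\documentclass{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\ran}{ran}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\chan}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Superactivated Zero-Error Capacity Cannot Be Approximated Within
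Any Constant Factor and Has No Finite-Letter Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two quantum channels with no zero-error classical capacity can have positive
capacity when used together. We show that no algorithm can tell whether this
effect is negligible or enormous. For every rational $0<\epsilon<1$, it is
undecidable whether the joint capacity of two such channels is at most
$\epsilon$ or at least $1/\epsilon$. Here the channels have arbitrary finite
dimension and Kraus operators over $\mathbb{Q}(\sqrt{-3})$; the proof is a
reduction from the undecidability theorem for subgroup tests. We also show
that, in one fixed dimension, superactivation can require arbitrarily many
uses to transmit a single bit, even when the joint capacity is at least one
qubit per use. Hence no finite-letter formula, meaning one definable from
real arithmetic and exponentials, determines whether the zero-error capacity
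is positive. Whether positivity is decidable remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}
The capacity of a channel is defined by a limit over arbitrarily many uses.
Much of information theory consists of getting rid of that limit. One hopes
for a \emph{single-letter formula}, or failing that for an algorithm, or at
the very least for a computable estimate of the right order of magnitude.
For quantum channels, the obstacle is that inputs can be entangled across
uses.

The obstacle is particularly stark for Shannon's \emph{zero-error
capacity}~\cite{Shannon}, the rate $C_0$ at which bits can be sent with no
possibility of error. Cubitt, Chen and Harrow~\cite{CCH} proved that it can
be \emph{superactivated}: there are channels with
$C_0(\chan_1)=C_0(\chan_2)=0$ but $C_0(\chan_1\otimes\chan_2)>0$.
Duan~\cite{Duan} independently obtained a one-shot version, and Cubitt and
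Smith~\cite{CS} showed that the pair can even transmit qubits. In these
examples, one use of each channel reveals the effect. This leaves two basic
questions. Given a pair of channels, can we estimate how strongly they
superactivate? And how many uses must we examine to see whether they do?

Our main result is that not even the crudest estimate is possible. Call a
channel \emph{exact} if it is specified by Kraus operators with entries in
$\KK=\mathbb{Q}(\sqrt{-3})$.

\begin{theorem}\label{thm:main}
There is an algorithm which, given a Turing machine and a rational
$0<\epsilon<1$, outputs exact channels $\chan_1,\chan_2$, of finite
dimensions depending on the machine and on $\epsilon$, such that:
\begin{itemize}
\item $C_0(\chan_1)=C_0(\chan_2)=0$.
\item If the machine halts, $C_0(\chan_1\otimes\chan_2)\ge1/\epsilon$.
\item If it does not, $C_0(\chan_1\otimes\chan_2)\le\epsilon$.
\end{itemize}
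\end{theorem}

Thus, however large the constant $c$, no algorithm outputs a number between
$C_0/c-c$ and $cC_0+c$ for every exact channel. Moreover, every computable
upper bound on $C_0$, such as the one given by the quantum Lov\'asz
number~\cite{DSW}, is arbitrarily large on some channels of arbitrarily small
capacity. The same goes for the infimum of any computable hierarchy of upper
bounds, since otherwise we could enumerate the machines that do not halt.

Our second result shows that the number of uses cannot be bounded even when
the dimension is fixed.

\begin{theorem}\label{thm:fixed}
There are channels $\cN_q$, $q\in\RR$, with input dimension $512$ and a
common output dimension, exact for rational $q$, and an integer $a>1$, with
the following properties. Write $q_k=-a^{-k}$ for $k\ge1$.
\begin{itemize}
\item $C_0(\cN_a)=C_0(\cN_{q_k})=0$ for all $k$.
\item $k$ uses of $\cN_a\otimes\cN_{q_k}$ transmit $k+1$ qubits perfectly.
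\item For each $n$, there are only finitely many $q$ for which $n$ uses of
$\cN_a\otimes\cN_q$ can transmit one bit perfectly.
\end{itemize}
\end{theorem}

In particular, the increasing chain of varieties of $k$-extendible subspaces
studied in Ref.~\cite{CCH} need not stabilise. To state the consequence for
capacity formulae, call a set or function \emph{finite-letter} if it is
first-order definable, with real constants, in $(\RR,+,\cdot,<,\exp)$. This
covers every expression built from entropies, ranks, eigenvalues and finitely
many optimisations over states, measurements or channels of fixed dimension.

\begin{corollary}\label{cor:formula}
For some fixed input and output dimensions, the set of channels with $C_0>0$
is not finite-letter. Nor, therefore, is the function $C_0$.
\end{corollary}

Beigi and Shor~\cite{BS} proved hardness results for the one-shot zero-error
problem. Bhattacharyya, Mehta and Zhao~\cite{BMZ} proved undecidability for a
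restricted, entanglement-assisted, one-shot zero-error capacity, and a recent
preprint~\cite{UQC} reports uncomputability of the ordinary quantum capacity.
Theorem~\ref{thm:main} concerns the unassisted asymptotic zero-error
capacity, with an arbitrary ratio between the two cases. The closest
precedent for Theorem~\ref{thm:fixed} is due to Shirokov~\cite{Shirokov}, who
showed that sending a \emph{qubit} perfectly can take arbitrarily many uses
(see Ref.~\cite{CEM} for the coherent information). We borrow his idea of a
parameter that accumulates over the uses. Excluding even one classical
\emph{bit} is a stronger requirement.

The source of undecidability is the work of Bowen, Chapman, Lubotzky and
Vidick on subgroup tests~\cite{BCLV,BCV}. We convert a subgroup test into an
entropic uncertainty relation whose optimal constant has a small undecidable
gap. We then turn that small additive gap into an arbitrarily large
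multiplicative one. The relation concerns a family of measurements of which
the \emph{same} member is applied in every use, something a memoryless
channel has no evident means of arranging. Superactivation supplies the
means.

Section~\ref{sec:prelim} fixes notation and lists the results we quote.
Section~\ref{sec:subspaces} constructs the subspaces on which both theorems
rest, and uses them to simulate compound channels.
Section~\ref{sec:fixed} proves Theorem~\ref{thm:fixed}, which is the shorter
application, and Section~\ref{sec:main} proves Theorem~\ref{thm:main}.
Section~\ref{sec:conclusions} discusses what is left open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum channels}
A channel $\chan$ with Kraus operators $E_i$ has the \emph{operator system}
$S=\vspan\{E_i^\dagger E_j\}$, a matrix space containing $I$ and closed under
adjoints. Operator systems multiply under tensor products. A zero-error code
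of length $n$ is a list of non-zero vectors with
$\bra{x_i}S^{\otimes n}\ket{x_j}=0$ for $i\ne j$~\cite{Duan,DSW}. If $N_n$ is
the size of the largest such code, then $C_0(\chan)=\sup_n\frac1n\log_2N_n$.

Following Ref.~\cite{CCH}, we call a matrix space $S$ \emph{unextendible} if
$\bra{y}S\ket{x}\neq0$ for all non-zero $x,y$, and \emph{strongly
unextendible} if all its tensor powers are unextendible. Thus $C_0=0$ exactly
when the operator system is strongly unextendible. Unextendibility survives
enlarging $S$ or tensoring it with a full matrix algebra.

Every operator system comes from a channel~\cite{Duan}. We need an effective
form of this fact.

\begin{lemma}\label{lem:channel}
Every operator system $S$ on $\CC^d$ belongs to a channel with output
dimension $8d^3$. Given matrices over $\KK$ that span $S$, an exact such
channel can be computed.
\end{lemma}
\begin{IEEEproof}
Take a Hermitian basis $B_1,\dots,B_r$ of $S$ with $\|B_j\|<1$, over $\KK$ in
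the second case. The matrices $(I\pm B_j)/2r$ are positive definite, span $S$
and sum to $I$. Write each as $E^\dagger E$ with $E$ of size $4d\times d$.
Over $\KK$, this is done by an $LDL^\dagger$ decomposition, followed by
writing each diagonal entry as a sum of four rational squares. Send the $2r$
operators $E$ into orthogonal summands of the output space.
\end{IEEEproof}

A \emph{compound measurement} is a finite family of POVMs $M^1,\dots,M^k$ on
one space $\cH$. A zero-error code for it is a list of states in
$\cH^{\otimes n}$ such that, for every $\alpha$, no outcome of
$(M^\alpha)^{\otimes n}$ is possible for two different codewords. Its
zero-error capacity is defined as above.

\subsection{Results used from elsewhere}
All constants implied by $O(\cdot)$ are absolute.

A \emph{subgroup test} consists of a finite set $\Sigma$, a finite subset $K$
of the free group on $\Sigma$, and a family $\cQ$ of subsets of $K$. When the
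free group acts on a finite set, a point $v$ \emph{passes} if
$\{w\in K:wv=v\}\in\cQ$.

\begin{theorem}[\cite{BCLV,BCV}]\label{thm:BCLV}
From a Turing machine one can compute a subgroup test and a rational
$\gamma>0$ with the following properties. If the machine halts, there is a
finite action in which every point passes. Otherwise, in every finite action
at least a fraction $\gamma$ of the points fail.
\end{theorem}

This combines Theorem~7.3 of Ref.~\cite{BCLV} with Theorem~1.1 of
Ref.~\cite{BCV}. Those papers choose one of finitely many challenges at
random; we have taken their conjunction. We may assume $\cQ\ne\varnothing$,
since otherwise the machine is known not to halt.

Next is the entropic polynomial Freiman--Ruzsa theorem of Gowers, Green,
Manners and Tao, in the form in which we shall use it.

\begin{theorem}[\cite{GGMT1,GGMT2}]\label{thm:PFR}
Let $A,B$ be jointly distributed in $\FF_3^N$, and, with logarithms to base
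$3$, put
\[
\Delta=2H(A)+2H(B)+2H(A+B)-3H(A,B).
\]
There is a subspace $\cC$, depending only on the value of $A+B$, such that
\begin{gather*}
H(A\bmod\cC\mid A+B)=O(\Delta),\\
\EE\dim\cC\le H(A)+O(\Delta).
\end{gather*}
\end{theorem}

To obtain this form, write $d[A;B]=H(A'-B')-\frac12H(A)-\frac12H(B)$, where
$A',B'$ are independent copies. The entropic Balog--Szemer\'edi--Gowers
lemma~\cite[Lemma~A.2]{GGMT1} states that $\EE_z\,d[A_z;B_z]\le\Delta$, the
subscript denoting conditioning on $A+B=z$. The main entropic theorem of
Ref.~\cite{GGMT2} gives a subspace $\cC$ whose uniform distribution is at
distance $d'=O(d[A_z;B_z])$ from $A_z$. Finally,
\[
d'=H(A_z\bmod\cC)+\tfrac12\bigl(\dim\cC-H(A_z)\bigr)
\]
and $|\dim\cC-H(A_z)|\le2d'$, which give both conclusions.

Let $\mu_s$ be the law of a random set containing each element independently
with probability $s$. A family is \emph{intersecting} if every two members,
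possibly equal, meet.

\begin{theorem}[\cite{Friedgut}; see also \cite{EKL}]\label{thm:EKR}
An intersecting family $\cF$ satisfies $\mu_s(\cF)\le s$ for $s\le1/2$. If
$\mu_{1/3}(\cF)\ge1/3-g$, there is an element $j$ with
$\mu_{1/3}\{R\in\cF:j\notin R\}=O(g)$.
\end{theorem}

We also use two standard entropy inequalities. For projective measurements
$\{\Pi_i\}$ and $\{\Pi'_j\}$, the two outcome entropies of any state sum to
at least $-\log\max\|\Pi_i\Pi'_j\|^2$~\cite{MU,KP}. And if $A$ takes
boundedly many values, changing the law of $(A,B)$ by $\tau$ in total
variation changes $H(A|B)$ by $O(\sqrt\tau)$, whatever the range of
$B$~\cite{Winter}.

\section{Orthogonal strongly unextendible subspaces}\label{sec:subspaces}
Ref.~\cite{CCH} obtains two orthogonal strongly unextendible subspaces by a
genericity argument, specialising each in turn to an unextendible product
basis. We need many such subspaces, with rational entries. We therefore
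specialise each of them modulo its own prime.

\begin{lemma}\label{lem:atoms}
Given $k$, let $d=8k$. One can compute strongly unextendible spaces
$P_1,\dots,P_k\subset\cB(\CC^d)$ of dimension $2d-1$, spanned by rational
symmetric matrices, such that $P_0=\CC I,P_1,\dots,P_k$ are mutually
orthogonal for the form $\tr(bc)$.
\end{lemma}
\begin{IEEEproof}
Choose distinct primes $p_1,\dots,p_k>d$, all congruent to $1$ modulo $4$.
Fix $\alpha$, and let $\iota^2=-1$ in $\FF_{p_\alpha}$. Let $u(t)$ be the
column vector with entries
\[
t^j+(-1)^jt^{d-1-j},\qquad \iota\bigl(t^j-(-1)^jt^{d-1-j}\bigr)
\]
for $0\le j<d/2$. These entries are a basis of the polynomials of degree less
than $d$, and their squares sum to $4t^{d-1}\sum_j(-1)^j=0$. So the $2d-1$
coefficients of $u(t)u(t)^T$ are linearly independent, symmetric and
traceless. Their span does not contain $I$, as $\tr I\ne0$. Call them group
$\alpha$, and call $\{I\}$ group $0$.

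Still working over $\FF_{p_\alpha}$, fill each of the other $k-1$ groups with
$2d-1$ symmetric matrices, choosing each one orthogonal to all previous
matrices and outside their span. This is possible because
$d(d+1)/2>2\bigl(k(2d-1)+1\bigr)$.

We lift these $k$ configurations simultaneously to the ring of rationals with
denominators prime to $p=p_1\cdots p_k$, one matrix at a time, starting with
$I$. Lift the next matrix by the Chinese remainder theorem. Its pairings with
the earlier matrices of other groups are multiples of $p$. The linear map
taking a symmetric matrix to these pairings is onto modulo each $p_\alpha$,
by linear independence, and hence onto over the ring. So the pairings can be
cancelled by subtracting $p$ times a symmetric matrix. Let $P_\alpha$ be the
span of the lifted group $\alpha$.

Suppose $y^TP_\alpha^{\otimes n}x=0$ with $x,y\ne0$. Extend the
$p_\alpha$-adic absolute value to $\CC$, scale $x$ and $y$ so that their
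largest entries have absolute value $1$, and reduce to the residue field.
With $\mathbf u=u(t_1)\otimes\dots\otimes u(t_n)$, we get
$(y^T\mathbf u)(\mathbf u^Tx)=0$. This is impossible, since both factors are
non-zero polynomials.
\end{IEEEproof}

The last paragraph uses only the residues of the spanning matrices modulo
$p_\alpha$. We shall return to this in Section~\ref{sec:fixed}.

Arrange two or more copies of $\CC^d\otimes\CC^d$ in a circle. The \emph{ring
state} $\ket\Omega$ joins the second factor of each copy to the first factor
of the next by $\sum_i\ket{i,i}$. For symmetric matrices $b_v,c_v$,
\begin{equation}\label{eq:ring}
\bra\Omega\bigotimes_v(b_v\otimes c_v)\ket\Omega=\prod_v\tr(c_vb_{v+1}).
\end{equation}
If $b_v,c_v\in P_{\alpha_v}$, this vanishes unless all the $\alpha_v$ are
equal. The ring thus forces a common choice on all its sites.

\begin{theorem}\label{thm:simulation}
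From any compound measurement with entries in $\KK$ one can compute exact
channels with $C_0(\chan_1)=C_0(\chan_2)=0$ such that, at every block length,
the largest zero-error codes for $\chan_1\otimes\chan_2$ and for the compound
measurement have the same size.
\end{theorem}
\begin{IEEEproof}
Let the POVMs be $\{M^\alpha_o\}_o$, $1\le\alpha\le k$, and put
$Q_\alpha=\sum_o\cB(\ran M_o^\alpha)\subseteq\cB(\cH)$. Take $k+1$ spaces
from Lemma~\ref{lem:atoms}, and apply Lemma~\ref{lem:channel} to
\begin{align*}
S_1&=\CC I+\sum_{\alpha=1}^kQ_\alpha\otimes P_\alpha^{\otimes2}
      +\cB(\cH)\otimes P_{k+1}^{\otimes2},\\
S_2&=\CC I+\sum_{\alpha=1}^kP_\alpha^{\otimes2}.
\end{align*}
Each contains a strongly unextendible space, so both channels have zero
capacity.

Let $\{x_i\}$ be a code of length $n$ for the compound measurement. Place all
$2n$ channel uses on one ring, and take the codewords $x_i\otimes\Omega$.
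Label the summands of $S_1,S_2$ by the index of their space $P_\alpha$, with
label $0$ for $\CC I$. By \eqref{eq:ring}, only terms with the same label in
all uses contribute to a matrix element between codewords. Label $k+1$ does
not occur in $S_2$. Label $0$ gives $\langle x_i|x_j\rangle=0$. Any other
label gives $\bra{x_i}Q_\alpha^{\otimes n}\ket{x_j}$, which is zero because
$x_i$ and $x_j$ have no outcome in common.

Conversely, let $\{\xi_i\}$ be a code for the joint channel. Contract $\xi_i$
with a vector on the factors outside $\cH^{\otimes n}$, chosen so that the
result $x_i$ is non-zero. Suppose that $x_i$ and $x_j$, $i\ne j$, share an
outcome of $(M^\alpha)^{\otimes n}$. The range of that POVM element then
contains vectors $y,y'$ for which the partial inner products
$\langle y|\xi_i\rangle$ and $\langle y'|\xi_j\rangle$ are non-zero. As
$P_\alpha^{\otimes4n}$ is unextendible, some operator in
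$\ket y\bra{y'}\otimes P_\alpha^{\otimes4n}$ has a non-zero matrix element
between $\xi_i$ and $\xi_j$. This operator lies in
$(S_1\otimes S_2)^{\otimes n}$, a contradiction.
\end{IEEEproof}

\section{Superactivation at unbounded block length}\label{sec:fixed}
So far the ring has only removed terms with unequal labels. We now make two
of the surviving terms cancel, for one particular length of ring.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fixed}]
Apply Lemma~\ref{lem:atoms} to obtain two spaces, with $d=16$. Let $\{e_i\}$
and $\{f_i\}$ be the bases of $P_1$ and $P_2$ constructed there. The trace
form is positive definite on real symmetric matrices, so $P_2$ has a rational
basis $\{f_j'\}$ with $\tr(f'_jf_i)=\tr(e_je_i)$. Put
\begin{gather*}
L_q=\vspan\{e_i\otimes e_j+q\,f_i\otimes f'_j\}_{i,j},\\
S_q=\CC I+\cB(\CC^2)\otimes L_q.
\end{gather*}
For real $q$, $S_q$ is an operator system on $\CC^{512}$. Let $\cN_q$ be the
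channel given by Lemma~\ref{lem:channel}.

Let $a$ be a sufficiently high power of $p_1p_2$. The spanning matrices of
both $L_a$ and $L_0$ are then congruent to $e_i\otimes e_j$ modulo $p_1$. By
the last paragraph of the proof of Lemma~\ref{lem:atoms}, every tensor
product of copies of $S_a$ and $S_0$ is unextendible. After a change of basis
in the index $j$, the space $L_{q_k}$ is spanned by
$f_i\otimes f_j-a^k\,e_i\otimes e_j'$, for rational matrices $e'_j$ that do
not depend on $a$ or $k$. These are congruent to $f_i\otimes f_j$ modulo
$p_2$. This proves the first claim.

Next, put channels with parameters $s_1,\dots,s_n$ on a ring. By
\eqref{eq:ring}, a product of spanning matrices of the spaces $L_{s_v}$ has
expectation
\[
(1+s_1\cdots s_n)\prod_v\tr(e_{j_v}e_{i_{v+1}})
\]
in $\Omega$. A product with the identity at some sites but not all has
expectation zero. So if $s_1\cdots s_n=-1$, the whole operator system
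compresses to scalars on $(\CC^2)^{\otimes n}\otimes\Omega$, which is
therefore a perfect quantum code~\cite{KL}. Taking $k$ parameters equal to
$a$ and one equal to $q_k$ proves the second claim.

Finally, fix $n$. The condition $y^T(S_a\otimes S_q)^{\otimes n}x=0$ is a
system of polynomial equations in $q\in\CC$ and two projective points $x,y$.
Projective varieties are complete, so the set of $q$ for which it has a
solution is Zariski-closed. This set does not contain $0$, so it is finite.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:formula}]
Take the dimensions of $\cN_a\otimes\cN_q$. Having operator system
$S_a\otimes S_q$ is a semialgebraic condition on a channel and on $q$. So if
positivity were finite-letter, so would be the set
$\{q\in\RR:C_0(\cN_a\otimes\cN_q)>0\}$. By Theorem~\ref{thm:fixed}, this set
is countably infinite. But Wilkie's theorem~\cite{Wilkie} says that every
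subset of $\RR$ definable in $(\RR,+,\cdot,<,\exp)$ is a finite union of
points and intervals.
\end{IEEEproof}

\section{Inapproximability of the asymptotic zero-error capacity}
\label{sec:main}
By Theorem~\ref{thm:simulation}, it suffices to construct a compound
measurement with the capacities required in Theorem~\ref{thm:main}. We first
describe measurements whose outcomes all have low entropy on a network of
maximally entangled pairs, wired according to an action that passes the
subgroup test. We then show that any state with nearly such low entropies
yields an action that nearly passes. Lastly, we hash the outcomes to a length
at which the first case still leaves room for a message, while in the second
they are almost uniform.

Throughout this section $\FF=\FF_3$, and logarithms are to base $3$.

\subsection{A family of checks}
Fix a subgroup test $(\Sigma,K,\cQ)$. Let $W$ be a finite set of reduced
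words that contains $K$, the empty word, the generators and their inverses,
and is closed under taking suffixes.

A \emph{register} consists of two qutrits, with signs $+$ and $-$. On the $+$
qutrit we use the clock operator $Z$, the shift operator $X$, and $Y=XZ$. On
the $-$ qutrit the same letters denote the transposes of these operators. The
eigenvalues are cube roots of unity, and we record them as digits in $\FF$.
On $\sum_i\ket{i,i}$, measuring the same letter on a $+$ and a $-$ qutrit
gives equal digits.

A \emph{node} has five registers $(w,0),\dots,(w,3),(w,*)$ for each $w\in W$.
The last of these is called a \emph{reference}. The node also has a system
whose basis states are the \emph{types}: the lists $(c_w^+,c_w^-)_{w\in K}$
of colours in $\{1,2,3\}$ for which
\begin{equation}\label{eq:type}
\{w\in K:c_w^+=c_w^-\}\in\cQ.
\end{equation}

A \emph{check} first measures the node, including its type. It then computes
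an output from the raw result and from a \emph{flag}, which is a uniformly
random choice of one row and one column of a $2\times2$ array. Only the grid
check uses the flag. Write $z_j^\pm$ for the $Z$ digits of register $j$. The
set $\cA$ of checks is as follows.
\begin{enumerate}
\item \emph{Basis.} For a register and one of $Z,X,Y$, output the two digits.
\item \emph{Bundle.} For distinct registers $j,j'$ belonging to the same
word, output $(z_j^+-z_{j'}^+,\ z_j^--z_{j'}^-)$.
\item \emph{Grid.} For $w\in W$, arrange $(w,0),\dots,(w,3)$ in a $2\times2$
array and measure $Z$ on all eight qutrits. Output the two $+$ digits in the
flagged row and the two $-$ digits in the flagged column.
\item \emph{Product.} For $u,w,uw\in W$, output
\[
(z^-_{w,1}-z^+_{u,2},\ \ z^-_{u,2}-z^-_{uw,3},\ \ z^+_{uw,3}-z^+_{w,1}).
\]
\item \emph{Colour.} For $w\in K$, output
$(z^+_{w,c_w^+},\,z^-_{w,c_w^-})$.
\item \emph{Loop.} For $w\in K$, output $z^+_{w,0}-z^-_{w,0}$ if
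$c_w^+=c_w^-$, and $0$ otherwise.
\end{enumerate}
Every output is padded to four digits with independent uniform digits, which
we regard as part of the raw result. Note that the raw result never depends
on the flag.

Apply the same check $\alpha$ to each of $n$ nodes in a joint state $\rho$,
with independent flags. Its \emph{deficiency} is
\[
D_\alpha(\rho)=4n-H(\text{outputs}\mid\text{flags}).
\]

\begin{lemma}\label{lem:complete}
Suppose every point passes in some action on $n$ points. Then there is a
state of $n$ nodes such that, for every check and every choice of flags, the
possible outputs lie in a subspace of $\FF^{4n}$ of dimension $3n$.
\end{lemma}
\begin{IEEEproof}
In each register belonging to $w$, join the $+$ qutrit of node $v$ to the $-$
qutrit of node $wv$ by $\sum_i\ket{i,i}$. For $w\in K$, choose a colouring
$\kappa_w$ with three colours such that $\kappa_w(v)\ne\kappa_w(wv)$ whenever
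$wv\ne v$. Set $c_w^+(v)=\kappa_w(v)$ and $c_w^-(v)=\kappa_w(w^{-1}v)$. These
agree exactly when $wv=v$, so \eqref{eq:type} holds.

In a basis, bundle or colour check, the first digit at $v$ equals the second
at $wv$. In a grid check, the row flagged at $v$ meets the column flagged at
$wv$, and this gives two equal digits. In a product check, the first digit at
$wv$, the second at $uwv$ and the third at $v$ sum to zero. A loop check
outputs $0$. In each case we have $n$ linear equations on disjoint sets of
digits.
\end{IEEEproof}

\subsection{Recovering a permutation from a code}
Let $E=[n]\times\{+,-\}$ index the qutrits of one register across $n$ nodes.
From now on, $\perp$ refers to the signed form
\[
\langle c,c'\rangle=\sum_v\bigl(c_{v,+}c'_{v,+}-c_{v,-}c'_{v,-}\bigr)
\]
on $\FF^E$. A \emph{pair code} with permutation $\pi$ is the span of $n$
vectors $e_{v,+}\pm e_{\pi v,-}$, one for each $v$. For a subspace $\cD$ and
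$R\subseteq E$, let $\cD_R$ consist of the words of $\cD$ supported in $R$.

\begin{lemma}\label{lem:pairs}
Let $\cD\subseteq\cD^\perp$, and let $R\subseteq E$ be uniformly random. Then
$\EE\dim\cD_R\le n/4$. If $\EE\dim\cD_R\ge(1/4-\eta)n$ with $\eta>0$, some
pair code $\cM$ satisfies $\dim(\cD\cap\cM)\ge n-O(\eta^{1/4}n)$.
\end{lemma}
\begin{IEEEproof}
Let $\cF_i$ be the increasing family of sets $R\subseteq E\setminus\{i\}$ for
which some word of $\cD_{R\cup\{i\}}$ is non-zero at $i$. It is intersecting,
because two words whose supports meet only at $i$ are not orthogonal. Adding
$i$ to $R$ increases $\dim\cD_R$, by one, exactly when $R\in\cF_i$.
Differentiating the expectation of $\dim\cD_R$ under $\mu_s$ therefore gives
\[
\EE\dim\cD_R=\sum_{i\in E}\int_0^{1/2}\mu_s(\cF_i)\,ds\le\frac n4,
\]
by Theorem~\ref{thm:EKR}.

Let $g_i=\max_{s\le1/2}(s-\mu_s(\cF_i))$. Since $\mu_s(\cF_i)$ is
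non-negative and increasing in $s$, the $i$th integral is at most
$1/8-g_i^2/2$. The hypothesis thus gives $\sum g_i^2\le2\eta n$, and so
$\sum g_i\le2\sqrt\eta\,n$.

Let $j=j(i)$ be the element that Theorem~\ref{thm:EKR} provides for $\cF_i$.
Among subsets of $E\setminus\{i,j\}$, let $\cF_i^0$ consist of those that lie
in $\cF_i$, and $\cF_i^1$ of those that do so after adding $j$. For
$s\le1/3$, monotonicity gives $\mu_s(\cF_i^0)=O(g_i)$. From
\[
s-g_i\le\mu_s(\cF_i)\le s\,\mu_s(\cF_i^1)+\mu_s(\cF_i^0)
\]
we then obtain $\mu_s(\cF_i^1)\ge1-O(g_i/s)$.

Put $s=\eta^{1/4}$, which we may assume is at most $1/6$. Choose disjoint
random sets $R,R'$ by placing each element independently in $R$ with
probability $s$ and in $R'$ with probability $s$. Call $i$ \emph{good} if
\[
i,j(i)\notin R\cup R',\quad R\cup R'\notin\cF_i^0,\quad R,R'\in\cF_i^1.
\]
This fails with probability $O(s+g_i/s)$. Fix $R,R'$ for which all but
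$O(sn)$ elements are good. In particular, $|R|=O(sn)$.

For good $i$, the code contains words
\[
c_i=e_i+\lambda e_j+u_i,\qquad c_i'=e_i+\lambda'e_j+u_i',
\]
with $u_i$ supported in $R$ and $u_i'$ in $R'$. Since
$R\cup R'\notin\cF_i^0$, no combination of them vanishes at $j$ without
vanishing at $i$. Hence $\lambda=\lambda'\ne0$. Now $\lambda^2=1$ and
$1+1\ne0$ in $\FF$, so $\langle c_i,c_i'\rangle=0$ forces $i$ and $j$ to have
opposite signs. For two good elements $i,l$, the equation
$\langle c_i,c'_l\rangle=0$ shows that $\{i,j(i)\}$ and $\{l,j(l)\}$ are
equal or disjoint.

We thus have $n-O(sn)$ disjoint pairs, each with one element of either sign.
Choose one vector $e_i+\lambda e_j$ for each pair, and complete these vectors
to a pair code $\cM$. On their span, the linear map
$e_i+\lambda e_j\mapsto u_i$ has rank at most $|R|$, and its kernel lies in
$\cD\cap\cM$.
\end{IEEEproof}

\subsection{An uncertainty relation with an undecidable gap}
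For a subspace $\cU\subseteq\FF^E$ and $\sigma\in\{Z,X,Y\}$, let
$H_\sigma(\cU)$ be the joint entropy of the linear forms $\sum_iu_io_i$,
$u\in\cU$, where $o$ is the result of measuring $\sigma$ on every qutrit in
$E$. Write $H_\sigma=H_\sigma(\FF^E)$. The same notation, and the next lemma,
apply to several registers taken together.

\begin{lemma}\label{lem:uncertainty}
For every state and all distinct $\sigma,\tau\in\{Z,X,Y\}$,
\[
H_\tau(\cU^\perp)\le H_\sigma(\cU)+H_\tau-\dim\cU.
\]
In particular, $H_\sigma+H_\tau$ is at least the number of qutrits.
\end{lemma}
\begin{IEEEproof}
Transposition inverts commutation phases. Hence $\bigotimes\sigma^{u_i}$
commutes with $\bigotimes\tau^{u_i'}$ whenever $\langle u,u'\rangle=0$. We
can therefore measure the $\tau$-forms in $\cU^\perp$ first, without altering
the law of either the $\sigma$-forms in $\cU$ or the full $\tau$ outcome.
Apply the uncertainty relation for these last two measurements to each
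resulting state. The $\sigma$ and $\tau$ bases are mutually unbiased, so its
lower bound is $\dim\cU$. On average, the first entropy is at most
$H_\sigma(\cU)$ and the second is $H_\tau-H_\tau(\cU^\perp)$.
\end{IEEEproof}

We can now prove a converse to Lemma~\ref{lem:complete}. (The Freiman--Ruzsa
theorem has been used in a similar spirit to test stabiliser
states~\cite{ABD}.)

\begin{proposition}\label{prop:gap}
There is an absolute constant $c>0$ with the following property. Suppose that
at least a fraction $\gamma$ of the points fail in every finite action, and
let $0<\delta\le c\,\gamma^4/|W|^8$. Then there is a probability distribution
$\nu$ on $\cA$ such that, for every $n$ and every state $\rho$ of $n$ nodes,
\begin{equation}\label{eq:gap}
\EE_{\alpha\sim\nu}D_\alpha(\rho)\le(1-\delta)n.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Every check reads the type, and deficiency is convex in the state. So we need
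only consider states in which each node has a definite type. Deficiencies add
under tensor products, so the closure of the set of vectors
$(D_\alpha/n)_\alpha$ is convex and compact. By the minimax theorem, it
suffices to exclude a state with $D_\alpha\ge(1-\delta)n$ for \emph{all}
$\alpha$. Suppose we have such a state.

\emph{Step 1: linear structure.}
Let $j=(w,a)$ with $a\ne*$, and let $A$ and $A+B$ be the $Z$ outcomes of
registers $j$ and $(w,*)$. The basis and bundle checks show that $H(A)$,
$H(B)$ and $H(A+B)$ are at most $(1+\delta)n$. The $X$ checks and
Lemma~\ref{lem:uncertainty} give $H(A,B)\ge2(1-\delta)n$. So
Theorem~\ref{thm:PFR} applies with $\Delta\le12\delta n$. Let $\cD_j$ be the
space of linear forms vanishing on the resulting $\cC$.

Measure $Z$ on all references. Each result determines the spaces $\cD_j$ and
a state of the other registers. Conditioning does not increase entropy, so on
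average over the result
\begin{equation}\label{eq:linear}
H_Z(\cD_j)=O(\delta n),\qquad\dim\cD_j\ge n-O(\delta n),
\end{equation}
and every check not involving a reference has deficiency at least
$(1-\delta)n$. Take a tensor product of many of these conditional states,
with frequencies close to their probabilities, and take the direct sums of
the corresponding spaces. All the quantities concerned are additive. Renaming
the number of nodes $n$, we obtain a single state, with fixed spaces $\cD_j$,
which satisfies \eqref{eq:linear} and has all those deficiencies at least
$(1-2\delta)n$. The references play no further part.

Take up to four registers, say $r$ of them, and let $\cD$ be the direct sum
of their spaces $\cD_j$. The $X$ checks give $H_Z\ge r(1-2\delta)n$ for these
registers. On the other hand, for any space $\cU$ of forms on them,
\[
H_Z\le H_Z(\cU)+H_Z(\cD)+2rn-\dim(\cU+\cD).
\]
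Together with \eqref{eq:linear}, this yields
\begin{equation}\label{eq:transfer}
H_Z(\cU)\ge\dim\cU-\dim(\cU\cap\cD)-O(\delta n).
\end{equation}
With $r=1$ and $\cU=0$, the same two bounds on $H_Z$ show that
$\dim\cD_j\le n+O(\delta n)$.

\emph{Step 2: self-orthogonality.}
On a single register, each of $H_Z,H_X,H_Y$ is at most $(1+2\delta)n$, and
both $\cD_j$ and $\cD_j^\perp$ have dimension at least $n-O(\delta n)$.
Starting from \eqref{eq:linear}, three applications of
Lemma~\ref{lem:uncertainty} show in turn that
\[
H_X(\cD_j^\perp),\qquad H_Y(\cD_j),\qquad H_Z(\cD_j^\perp)
\]
are $O(\delta n)$. By \eqref{eq:transfer},
$\dim(\cD_j\cap\cD_j^\perp)\ge n-O(\delta n)$. Replace $\cD_j$ by this
intersection. Then $\cD_j\subseteq\cD_j^\perp$, and \eqref{eq:linear} and
\eqref{eq:transfer} still hold.

\emph{Step 3: permutations.}
Consider a check other than a basis check, and fix its flags. Each unpadded
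output digit is a linear form in the $Z$ outcomes. Let $\Lambda$ map a list
of coefficients, one for each such digit, to the corresponding combination of
forms. Taking $\cU=\ran\Lambda$ in \eqref{eq:transfer} and averaging over the
flags gives
\begin{equation}\label{eq:rank}
\EE\dim\Lambda^{-1}(\cD)\ge n-O(\delta n).
\end{equation}

For a grid check, the left side is $\sum_{a=0}^3\EE\dim(\cD_{w,a})_R$,
because the revealed qutrits of each register form a uniformly random set
$R$. By Lemma~\ref{lem:pairs} each term is at most $n/4$, so each is at least
$n/4-O(\delta n)$. Put $\beta=\delta^{1/4}$. The lemma now provides pair
codes $\cM_j$, with permutations $\pi_j$, such that $\cD_j\cap\cM_j$ has
codimension $O(\beta n)$ in $\cD_j$. With $\cM=\bigoplus\cM_j$,
inequality~\eqref{eq:rank} for the remaining checks becomes
\begin{equation}\label{eq:rank2}
\dim\Lambda^{-1}(\cM)\ge n-O(\beta n).
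\end{equation}

\emph{Step 4: the action.}
Write $\pi\approx\pi'$ if two permutations differ at $O(\beta n)$ points.
Note that a permutation with at least $n-t$ cycles moves at most $2t$ points.

For the bundle check on $(w,0)$ and $(w,a)$, the left side of
\eqref{eq:rank2} is $\dim(\cM_{w,0}\cap\cM_{w,a})$. This is at most the
number of cycles of $\pi_{w,0}^{-1}\pi_{w,a}$. Hence
$\pi_{w,a}\approx\pi_w$, where $\pi_w=\pi_{w,0}$.

For a product check, coefficients $(g_1,g_2,g_3)\in\Lambda^{-1}(\cM)$ satisfy
\begin{gather*}
g_1(\pi_{w,1}v)=\pm g_3(v),\qquad g_2(\pi_{u,2}v)=\pm g_1(v),\\
g_2(\pi_{uw,3}v)=\pm g_3(v),
\end{gather*}
with signs fixed by the pair codes. They are determined by one value on each
cycle of $\pi_{uw,3}^{-1}\pi_{u,2}\pi_{w,1}$. Hence
$\pi_u\pi_w\approx\pi_{uw}$.

For a colour check, the left side of \eqref{eq:rank2} counts the nodes $v$
whose colour $a=c_w^+(v)$ equals $c_w^-(\pi_{w,a}v)$. So, with $O(\beta n)$
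exceptions, $\pi_wv=v$ implies $c_w^+(v)=c_w^-(v)$.

For a loop check, let $V=\{v:c_w^+(v)=c_w^-(v)\}$. The left side is at most
$n-|V|$ plus the number of cycles of $\pi_w$ contained in $V$. So the
converse implication also holds with $O(\beta n)$ exceptions.

Let each generator $s$ act as $\pi_s$. The product relations give
$\pi_1\approx\mathrm{id}$ and $\pi_{s^{-1}}\approx\pi_s^{-1}$. By induction
on suffixes, each $w\in W$ acts as $\pi_w$ on all but $O(|W|\beta n)$ points.
Thus, for all but $O(|W|^2\beta n)$ points $v$, the set $\{w\in K:wv=v\}$ is
the one in \eqref{eq:type}, and $v$ passes. For small enough $c$, fewer than
$\gamma n$ points fail. This is a contradiction.
\end{IEEEproof}

\subsection{Amplifying the gap}
We now have an output entropy of at most $3$ per node in one case, and of at
least $3+\delta$ in the other. Choose $T$ with $\delta T$ an integer, and put
$m=(3+\delta)T$.

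A \emph{block} consists of $T$ nodes. Its \emph{seed} consists of $T$ flags
and a linear map $\varphi:\FF^{4T}\to\FF^m$, all uniform and independent.
Given checks $\alpha_1,\dots,\alpha_T$, the \emph{digest} of the block is
obtained by applying $\alpha_t$ to its $t$th node, and then applying
$\varphi$ to the $T$ outputs.

The next lemma begins like the leftover hash lemma~\cite{ILL}. The difficulty
is that each block is hashed separately. Entropy might be lacking on a set of
blocks that depends on the checks and even on the outcomes, whereas
\eqref{eq:gap} only controls sets fixed in advance.

\begin{lemma}\label{lem:hash}
Assume \eqref{eq:gap}. Take any state of $n$ blocks, give the blocks
independent seeds, and use in all of them the same checks
$\alpha=(\alpha_1,\dots,\alpha_T)$, drawn independently from $\nu$. Then
\[
H(\text{digests}\mid\alpha,\text{seeds})\ge(m-CT^{3/4})\,n
\]
for an absolute integer constant $C\ge1$.
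\end{lemma}
\begin{IEEEproof}
Let $J_v^t$ be the pair consisting of the flag and the output of node $t$ in
block $v$. Write $J_V^t=(J_v^t)_{v\in V}$, $J_V=(J_V^t)_t$ and
$\Gamma_t=(\alpha_t,J_{[n]}^t)$, and put $\kappa=3+\delta+\log4$. Given any
value of $\Gamma_{<t}$, the $t$th nodes are in some state, while their check
and flags are fresh. Applying \eqref{eq:gap} to a reduced state gives,
conditionally on that value,
\begin{equation}\label{eq:hereditary}
H(J_V^t\mid\alpha_t)\ge\kappa|V|\quad\text{for every fixed }V\subseteq[n].
\end{equation}

Let $\ell_V=-\log\Pr[J_V\mid\alpha]$, evaluated at the actual outcome. Fix
the checks, flags and outputs, and draw a second list of outputs with the
same checks and flags. The law of the outputs in $V$ does not depend on flags
outside $V$, so the two lists agree on $V$ with probability
$4^{T|V|}3^{-\ell_V}$. If they agree on exactly the blocks in $V$, their
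digests coincide with probability $3^{-m(n-|V|)}$ over the choice of the
linear maps. So the digests coincide with probability at most
\[
3^{-mn}\sum_{V\subseteq[n]}3^{\kappa T|V|-\ell_V}.
\]
Let $U$ be the first set, in some fixed order, that maximises the exponent.
It is a function of $\Gamma_1,\dots,\Gamma_T$. By Jensen's inequality, the
entropy in the statement is at least
\begin{equation}\label{eq:jensen}
mn-n-\EE\bigl[\kappa T|U|-\ell_U\bigr].
\end{equation}

Later checks do not influence earlier outcomes, so
\[
\ell_V=-\sum_t\log\Pr[J_V^t\mid J_V^{<t},\alpha_{\le t}].
\]
Substitute $V=U$. Given $U,\alpha_t,\Gamma_{<t}$, the expectation of the
$t$th term is a cross-entropy, and so is at least the corresponding entropy.
Thus
\begin{equation}\label{eq:cross}
\EE\,\ell_U\ge\sum_tH(J_U^t\mid U,\alpha_t,\Gamma_{<t}).
\end{equation}

Fix $t$, condition on a value of $\Gamma_{<t}$, and drop the superscript $t$.
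Let $B_v$ indicate whether $v\in U$, and let $b_v=\EE B_v$. Number the blocks
so that $b_1\ge\dots\ge b_n$, and set $b_{n+1}=0$. Let $\tilde J_v$ be $J_v$
if $B_v=1$, and a blank symbol otherwise. The chain rule gives
\begin{align*}
&H(J_U\mid U,\alpha_t)\ge\sum_vH(\tilde J_v\mid J_{<v},U,\alpha_t)\\
&\qquad\ge\sum_vH(\tilde J_v\mid J_{<v},B_v,\alpha_t)-I(U;\Gamma_t).
\end{align*}
For the second line, note that replacing $U$ by $B_v$ increases the $v$th
term by at most $I(J_v;U\mid J_{<v},\alpha_t)$, and that these quantities sum
to at most $I(U;\Gamma_t)$.

If $B_v$ were independent of $\Gamma_t$, the $v$th term of the last sum would
equal $b_vH(J_v\mid J_{<v},\alpha_t)$. The variable $\tilde J_v$ takes at
most $325$ values. So Pinsker's inequality and the continuity of conditional
entropy bound the actual discrepancy by $O(I(B_v;\Gamma_t)^{1/4})$. Moreover,
summation by parts and \eqref{eq:hereditary} give
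\begin{align*}
&\sum_vb_vH(J_v\mid J_{<v},\alpha_t)\\
&\qquad=\sum_v(b_v-b_{v+1})H(J_{\le v}\mid\alpha_t)\ge\kappa\sum_vb_v.
\end{align*}

Now average over $\Gamma_{<t}$ and sum over $t$. By the chain rule,
\[
\sum_tI(U;\Gamma_t\mid\Gamma_{<t})\le n,\qquad
\sum_tI(B_v;\Gamma_t\mid\Gamma_{<t})\le1,
\]
where the blocks have their original numbering again. Concavity of the fourth
root turns \eqref{eq:cross} into
\[
\EE\,\ell_U\ge\kappa T\,\EE|U|-n-O(T^{3/4}n).
\]
Substituting this into \eqref{eq:jensen} proves the lemma.
\end{IEEEproof}

\subsection{Inapproximability of the zero-error capacity}
One obstacle remains. A zero-error code must work for every value of the
seeds, and the seeds are long. We overcome this by sharing each seed among
many blocks.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Obtain a subgroup test and $\gamma$ from Theorem~\ref{thm:BCLV}. Choose a
rational $\delta$ as in Proposition~\ref{prop:gap}, and a fourth power $T$
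such that $\delta T$ is an integer and $\delta T^{1/4}\ge8C/\epsilon^2$. Let
$\Xi$ be the set of seeds. Choose an integer $G\ge1$ with
$\log|\Xi|\le G\delta T/2$, and put $k=\lceil2CGT^{3/4}/\epsilon\rceil$.

We define a compound measurement. Its input consists of $G$ blocks, together
with systems whose basis states are a \emph{shift} in $\FF^{Gm}$ and a
\emph{label} in $[k]$. It has one member for each pair
$(\alpha,l)\in\cA^{GT}\times[k]$. This member reads the shift and the label,
and draws one uniform seed. It computes the digests of all $G$ blocks, using
that seed and the checks $\alpha$. It outputs the seed, along with
\begin{itemize}
\item the shift plus the list of digests, if the label is $l$;
\item a uniformly random element of $\FF^{Gm}$, otherwise.
\end{itemize}
The POVM elements have computable entries in $\KK$. The construction does not
refer to $\nu$, which appears only in the analysis.

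\emph{Suppose the machine halts.} Taking disjoint unions, we have actions on
arbitrarily large numbers $n$ of points in which every point passes. Over $n$
uses, prepare the state of Lemma~\ref{lem:complete} at each of the $GT$ node
positions. For each $\alpha$ and each list of $n$ seeds, the possible digests
lie in a subspace of $\FF^{Gmn}$ of dimension at most $3GTn$. The union of
these subspaces has at most $|\cA|^{GT}|\Xi|^n3^{3GTn}$ elements, and is
closed under negation. A greedy choice gives at least
\[
3^{G\delta Tn}\,|\Xi|^{-n}|\cA|^{-GT}
\]
lists of shifts, no two of which differ by an element of the union.

Send such a list $k$ times, once with each label, using fresh nodes each
time. Every member of the family distinguishes the messages on the $n$ uses
that carry its own label. As $n\to\infty$, the rate tends to at least
$G\delta T/2k$. Since $k\le4CGT^{3/4}/\epsilon$, this is at least
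$1/\epsilon$ trits, and hence at least $1/\epsilon$ bits.

\emph{Suppose the machine does not halt.} Take a zero-error code of length
$n$ with $N$ codewords. Projecting a codeword onto definite shifts and
labels, in any way that leaves it non-zero, can only shrink its sets of
outcomes. So assume that the shifts and labels are definite. Choose the
message and $l$ uniformly, and the entries of $\alpha$ independently from
$\nu$. Given the member, the output determines the message. Therefore
\[
\log N\le Gmn-H(\text{outputs}\mid\text{message},\alpha,l,\text{seeds}).
\]

Fix the message and $l$, and let $n_l$ be the number of uses with label $l$.
The other uses contribute $Gm(n-n_l)$ to the entropy. For these $n_l$ uses,
apply the chain rule over the $G$ block positions, conditioning additionally
on the raw results at all earlier positions. Raw results do not depend on the
seeds. So, given the earlier checks and raw results, the blocks at the next
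position are in a fixed state, and their checks and seeds still have their
original distribution. By Lemma~\ref{lem:hash}, each position contributes at
least $(m-CT^{3/4})n_l$. The average of $n_l$ over $l$ is $n/k$, so
\[
\frac{\log N}n\le\frac{CGT^{3/4}}k\le\frac\epsilon2.
\]
This rate is in trits, and is less than $\epsilon$ bits.

Theorem~\ref{thm:simulation} converts the compound measurement into the
required pair of channels.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}
Cubitt, Chen and Harrow showed that the individual zero-error capacities of
two channels do not determine their joint capacity. We have shown that a
complete and exact description of both channels does not allow that capacity
to be estimated either, within any constant factor and additive error. Even
in fixed dimension, no bounded number of uses and no finite-letter formula
reveals whether it is positive.

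Both results come from closing the maximally entangled input of
Ref.~\cite{CCH} into a ring. An error can then confuse two codewords only if
it has the same form in every use, so that a memoryless channel behaves like
a compound one, and the length of the ring can matter. Neither this nor
superactivation itself can happen classically, where one use already decides
whether the zero-error capacity is positive.

Theorem~\ref{thm:main} stops short of making the smaller capacity exactly
zero, and our construction cannot do so. Each member of our compound
measurement can carry a bit at some block length, and repeating the bit once
for each member achieves a positive rate. The remaining question is therefore
the sharpest one: is it decidable whether a subspace with algebraic entries
is strongly unextendible?

\end{document}
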